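\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tsp}{\mathrm{\scriptscriptstyle T}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\R}[1]{\mathbb{R}^{#1}}
\newcommand{\D}{\mathcal{D}}

\title{Exact order of the coverage error of score confidence regions in Gaussian linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the coverage error of the score confidence region for the covariance parameters of a Gaussian linear mixed model with nonsingular information. The mean is known or is removed by restricted likelihood, and the error is measured at the least favorable confidence level. For every design, every number $r$ of parameters, and every parameter value, boundary points included, the error has order $\min(1,\delta)$, where $\delta$ is an explicit trace. Thus the error vanishes if and only if the variance of the score statistic is asymptotic to $2r$. For independent random-effect terms with unstructured covariance matrices, and under a rank condition, we bound $\delta$ above and below using the design alone. Consider, for instance, $m$ clusters with comparable full-rank designs, $d$ correlated random effects each, enough residual degrees of freedom, and at most a small multiple of $m$ fixed effects. The error then has order $\min(1,d/m)$ on the whole parameter set, so it vanishes exactly when $r=o(m^2)$. Matching upper and lower bounds are also given for three classes of crossed designs.
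\end{abstract}

\section{Introduction}

Confidence regions for variances and covariances of random effects are hard to calibrate when a variance is small or a correlation is close to $\pm1$. Wald and likelihood ratio statistics have nonstandard limits on the boundary of the parameter set (Self and Liang, 1987), and they also behave irregularly close to it. The score statistic needs no estimate of the covariance parameters, and it often remains nearly chi-squared (Ekvall and Bottai, 2022; Zhang et al., 2025). A user of that statistic needs to know how far the coverage can be from nominal, and how many parameters the approximation tolerates.

We study these questions in the model
\begin{equation}\label{eq:model}
Y=X\beta+ZU+E,\qquad U\sim\rN\{0,\Psi(\psi)\},\qquad E\sim\rN(0,\psi_rI_n).
\end{equation}
Here $X\in\R{n\times p}$ and $Z\in\R{n\times q}$ are known, $U$ and $E$ are independent, and $\Psi(\psi)$ is a symmetric matrix linear in $\psi_1,\dots,\psi_{r-1}$. The parameter $\psi$ ranges over $\mathbb P=\{\psi\in\R r:\Psi(\psi)\ge0,\ \psi_r>0\}$. We write $T(\psi)$ for the score statistic from the restricted likelihood, standardized by the expected information, which is assumed nonsingular.

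The closest earlier work is Ekvall and Bottai (2025). They show that each normalized linear combination of the score has a density within a multiple of $\bar a(\psi)$ of the standard normal one, provided $\bar a(\psi)$ is small. This quantity is a ratio of matrix norms, defined in Section~\ref{sec:model}. Their Theorem~2 deduces asymptotic normality of such combinations when $\bar a\to0$. Their Theorems~3 and~4 bound $\bar a$ for independent clusters and for complete crossed layouts with constant mean. These theorems allow $r$ to grow, but the resulting coverage statements need $r$ fixed and carry no rate. For clusters, coverage is uniform only on compact sets.

Our main result, Theorem~\ref{thm:main}, concerns the distribution of $T(\psi)$ itself. Its Kolmogorov and total variation distances from $\chi^2_r$ both lie between two absolute multiples of $\min\{1,\delta(\psi)\}$, for an explicit $\delta(\psi)$. This gives the exact order of the coverage error at the least favorable level, with no restriction on $r$. For bounded $r$ the error is $O(\bar a^2)$, and the condition $\bar a\to0$ turns out to be necessary. For growing $r$ that condition is not sufficient. The theorem also shows that matching the variance of $T(\psi)$ reduces the order of the error when $r$ is large and $\delta$ is small.

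Theorem~\ref{thm:design} gives bounds on $\delta(\psi)$ and $\bar a(\psi)$ that are free of $\psi$, for models whose random effects form independent terms with unstructured covariance matrices. It needs a rank condition but no balance. We apply it to independent clusters, complete crossed layouts, incomplete two-way tables, and crossed random slopes.

Shedden and Ekvall (2026a,b) have extended near-boundary score theory in another direction, to intervals in the presence of nuisance parameters. Their coverage guarantees are asymptotic, with a fixed number of parameters. Second-order expansions of score statistics in fixed dimension are classical (Harris, 1985; Cordeiro and Ferrari, 1991). Chi-squared approximation in growing dimension has been studied for particular tests based on independent samples (Ledoit and Wolf, 2002; He et al., 2021) and through central limit theorems on balls (Fang and Koike, 2024; Naumov et al., 2026). Theorem~\ref{thm:main} is similar in form to the optimal moment theorems of Nourdin and Peccati (2015) and Azmoodeh et al.\ (2020). Those results treat a variable in one Wiener chaos and a fixed limit. Here $T-r$ has components in two chaoses, and the approximating distribution changes with $r$.

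\section{Background on coverage with many parameters}

Let $c_{r,1-\alpha}$ be the $(1-\alpha)$th quantile of $\chi^2_r$. The score region and its coverage error are
\[
\mathbb C(\alpha)=\{\psi\in\mathbb P:T(\psi)\le c_{r,1-\alpha}\},\qquad
\err(\psi)=\sup_{0<\alpha<1}\bigl|\pr_\psi\{\psi\in\mathbb C(\alpha)\}-(1-\alpha)\bigr|.
\]
Thus $\err(\psi)$ is the Kolmogorov distance between $\chi^2_r$ and the distribution of $T(\psi)$ under $\psi$. It is at most the total variation distance $\dtv$, the largest difference between the probabilities of a Borel set.

For fixed $r$, asymptotic normality of all linear combinations of the score gives $\err\to0$ by the Cram\'er--Wold device. The following example shows why more is needed when $r$ grows.

\begin{example}\label{ex:wishart}
Let $Y_1,\dots,Y_m$ be independent $\rN(0,\Psi_1+I_d)$ vectors, with $\Psi_1$ unstructured and the error variance known, so that $r=d(d+1)/2$. With $R_i=(\Psi_1+I_d)^{-1/2}Y_i$, the score statistic is that of Nagao (1973),
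\[
T=\frac m2\tr\Bigl\{\Bigl(m^{-1}\sum_{i=1}^mR_iR_i^\tsp-I_d\Bigr)^2\Bigr\}.
\]
Here $\bar a=m^{-1/2}$ for every $d$, so every linear combination of the score is nearly normal when $m$ is large. On the other hand, $\delta=(d+1)/(2m)$, and Lemma~\ref{lem:var} below gives $\var(T)\ge2r\{1+(d+1)/m\}$. When $d=m$, this is more than twice the variance of $\chi^2_r$. The failure of the chi-squared approximation in this example was found by Ledoit and Wolf (2002). We will show that excess variance is the only way the approximation can fail under \eqref{eq:model}.
\end{example}

\section{Model and test-statistic}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between symmetric matrices are in the positive semi-definite order.

Assume $X$ has full column rank $p<n$, and let the columns of $V\in\R{n\times(n-p)}$ be orthonormal and orthogonal to those of $X$. The restricted likelihood (Patterson and Thompson, 1971) is that of
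\[
V^\tsp Y\sim\rN(0,\Sigma),\qquad \Sigma=\Sigma(\psi)=V^\tsp Z\Psi(\psi)Z^\tsp V+\psi_rI_{n-p}.
\]
A known mean corresponds to $p=0$ and $V=I_n$, so we need not treat it separately. Put
\[
R=\Sigma^{-1/2}V^\tsp Y,\qquad A_j=\Sigma^{-1/2}\frac{\partial\Sigma}{\partial\psi_j}\Sigma^{-1/2},\qquad Q(K)=R^\tsp KR-\tr(K).
\]
Under $\psi$, the vector $R$ is standard normal. The score $S$ has elements $Q(A_j)/2$, and the information $\mathcal I$ has elements $\tr(A_jA_k)/2$. Hence $\mathcal I$ is nonsingular exactly when the matrices $\partial\Sigma/\partial\psi_j$ are linearly independent, a condition that does not involve $\psi$.

In that case the matrices $B_j=2^{-1/2}\sum_k(\mathcal I^{-1/2})_{jk}A_k$ form an orthonormal basis, in the trace inner product, of $\mathcal L=\operatorname{span}(A_1,\dots,A_r)$. The standardized score $W=\mathcal I^{-1/2}S$ and the test-statistic are
\begin{equation}\label{eq:T}
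W_j=2^{-1/2}Q(B_j),\qquad T(\psi)=\|W\|^2.
\end{equation}
The bounds of Ekvall and Bottai (2025) are in terms of
\[
\bar a(\psi)=\max\{\|A\|:A\in\mathcal L,\ \|A\|_F=1\}.
\]
Ours are in terms of
\[
\delta(\psi)=\frac{\tr(M^2)}r,\qquad M=\sum_{j=1}^rB_j^2=\frac12\sum_{j,k=1}^r(\mathcal I^{-1})_{jk}A_jA_k .
\]
Both $T$ and $M$ are unchanged if the $B_j$ are replaced by another orthonormal basis of $\mathcal L$. The matrix $M$ is positive semi-definite with trace $r$. Thus $\delta$ is small when most of this trace comes from small eigenvalues.

\begin{lemma}\label{lem:var}
Suppose $\mathcal I$ is nonsingular. Then $\E_\psi\{T(\psi)\}=r$ and
\[
\gamma(\psi):=\frac{\var_\psi\{T(\psi)\}}{2r}=1+4\delta(\psi)+\frac2r\sum_{j,k}\tr(B_jB_kB_jB_k).
\]
Moreover, $2\delta\le\gamma-1\le6\delta$ and $\bar a^4/r\le\delta\le r\bar a^2$.
\end{lemma}

All proofs are in the Supplementary Material at the end of the paper.

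\section{Approximate distributions}

\subsection{Finite-sample bounds and asymptotic coverage}

For $\kappa>0$, let $\kappa\chi^2_{r/\kappa}$ denote the gamma distribution with mean $r$ and variance $2r\kappa$.

\begin{theorem}\label{thm:main}
There are absolute constants $0<c<C<\infty$ such that the following holds in every model \eqref{eq:model} with nonsingular $\mathcal I$. For every $\psi\in\mathbb P$, with $\delta=\delta(\psi)$, $\gamma=\gamma(\psi)$, and $T(\psi)$ distributed as under $\psi$,
\begin{equation}\label{eq:main}
c\min(1,\delta)\le\err(\psi)\le\dtv\{T(\psi),\chi^2_r\}\le C\delta,
\end{equation}
and
\begin{equation}\label{eq:satt}
\dtv\{T(\psi),\gamma\chi^2_{r/\gamma}\}\le C\delta\,(r^{-1}+\delta)^{1/2}.
\end{equation}
\end{theorem}

The proofs of Lemma~\ref{lem:var} and Theorem~\ref{thm:main} use only \eqref{eq:T}, with $B_1,\dots,B_r$ symmetric and orthonormal. They therefore cover Example~\ref{ex:wishart}, and any centered Gaussian model with a differentiable positive definite covariance matrix and nonsingular information.

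The approximation in \eqref{eq:satt} is that of Satterthwaite (1946). Using its quantiles as critical values requires no estimation, because $\gamma(\psi)$ is computed at the value being tested.

\begin{corollary}\label{cor:asy}
Consider a sequence of models \eqref{eq:model} with nonsingular information, in which $p$, $q$, and $r$ may vary with $n$. Let $\mathbb A_n$ be any nonempty subsets of the parameter sets.
\begin{enumerate}
\item[(i)] The conditions $\sup_{\mathbb A_n}\err\to0$, $\sup_{\mathbb A_n}\delta\to0$, and $\sup_{\mathbb A_n}\gamma\to1$ are equivalent.
\item[(ii)] If $r$ is bounded, they are also equivalent to $\sup_{\mathbb A_n}\bar a\to0$, and $\err=O(\bar a^2)$ uniformly in $\psi$.
\item[(iii)] If $r\to\infty$ and $\delta(\psi_n)\to0$, then for each fixed $\alpha\in(0,1)$,
\[
\pr_{\psi_n}\{\psi_n\in\mathbb C(\alpha)\}=1-\alpha-\frac{\gamma(\psi_n)-1}2\{z_{1-\alpha}\phi(z_{1-\alpha})+o(1)\},
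\]
where $\phi$ and $z_{1-\alpha}$ are the standard normal density and $(1-\alpha)$th quantile.
\end{enumerate}
\end{corollary}

Part (ii) shows that, for bounded $r$, the coverage error is at most of the order of the square of the density bound in Ekvall and Bottai (2025). In the regime of part (iii), the region eventually undercovers at every fixed confidence level above one half.

Joint regions for $(\beta,\psi)$ follow easily. Let $\hat\beta(\psi)$ be the generalized least squares estimator. Under $(\beta,\psi)$ it is independent of $V^\tsp Y$, and its squared Mahalanobis distance from $\beta$ is exactly $\chi^2_p$. The sum of this squared distance and $T(\psi)$ is therefore within $C\delta(\psi)$ of $\chi^2_{p+r}$ in total variation.

\subsection{Bounds in terms of the design}

Suppose now that the random effects form $\ell$ independent terms,
\begin{equation}\label{eq:terms}
Y=X\beta+\sum_{k=1}^\ell Z^{(k)}U^{(k)}+E,\qquad U^{(k)}\sim\rN(0,I_{m_k}\otimes\Psi_k).
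\end{equation}
Term $k$ has $m_k$ levels and an unstructured covariance matrix $\Psi_k\in\R{d_k\times d_k}$. The matrices $Z^{(k)}\in\R{n\times m_kd_k}$ are arbitrary. We have $q=\sum_km_kd_k$ and $r=1+\sum_kd_k(d_k+1)/2$. Let $\nu=n-\operatorname{rank}[X,Z]$ be the residual degrees of freedom.

Choose positive definite $G_k\in\R{d_k\times d_k}$ so that $\bar Z_k=V^\tsp Z^{(k)}(I_{m_k}\otimes G_k^{-1/2})$ has $\|\bar Z_k\|\le1$. For a random intercept, the largest number of observations at one level is a valid $G_k$. Let $Z_k^\perp$ be the residual from regressing $\bar Z_k$ on all the other $\bar Z_l$, and let $\Pi_k$ be the orthogonal projection onto its column space. This is the space of contrasts used in Wald's variance component test (Seely and El-Bassiouni, 1983). Let $w_{k1}\le w_{k2}\le\cdots$ be the eigenvalues of $Z_k^{\perp\tsp}Z_k^\perp$, which lie in $[0,1]$, and define
\[
e_k=\frac1{m_k}\sum_{i=1}^{m_k}w_{ki}^2,\qquad
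\rho=\max\Bigl(\Bigl\|\sum_k\Pi_k\Bigr\|,\ \Bigl\|\sum_k\bar Z_k\bar Z_k^\tsp\Bigr\|\Bigr).
\]
The number $e_k\in[0,1]$ measures how much of term $k$ survives adjustment for the fixed effects and the other terms. The number $\rho$ measures overlap between terms, and $1\le\rho\le\ell$ when the $e_k$ are positive.

\begin{theorem}\label{thm:design}
Assume \eqref{eq:terms} with $\nu>0$ and $e_k>0$ for every $k$. Then $\mathcal I$ is nonsingular and, for every $\psi\in\mathbb P$,
\begin{equation}\label{eq:design}
\frac1{4\rho r}\sum_{k=1}^\ell\frac{e_k^2d_k^3}{m_k}\le\delta(\psi)\le\frac{2\rho^3(1+4q/\nu)}r\sum_{k=1}^\ell\frac{d_k^3}{e_k^2m_k},
\end{equation}
and
\begin{equation}\label{eq:abar}
\bar a(\psi)^2\le\frac{\rho^2(1+4q/\nu)}{\min_ke_km_k}.
\end{equation}
\end{theorem}

The two sides of \eqref{eq:design} have the same order whenever $\rho$, $q/\nu$, and the $1/e_k$ are bounded. The bound \eqref{eq:abar} can be inserted in the explicit density bound of Ekvall and Bottai (2025, Lemma~5). It can also be used to verify, on all of $\mathbb P$, the condition $\bar a\to0$ in Theorem~1 of Shedden and Ekvall (2026a).

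Below, $x\asymp y$ means that $x/y$ lies between two positive constants. These depend only on the constants $c_1,c_2,c_3$ in the statement, and are absolute if there are none.

\subsection{Independent clusters}

Let $Y_i=X_i\beta+Z_iU_i+E_i$ independently for $i\in\{1,\dots,m\}$, where $U_i\sim\rN(0,\Psi_1)$ and $\Psi_1\in\R{d\times d}$ is unstructured. This is \eqref{eq:terms} with $\ell=1$.

\begin{corollary}\label{cor:clust}
Assume (i) $n\ge c_1md$ with $c_1>1$; (ii) $G/c_2\le Z_i^\tsp Z_i\le G$ for all $i$, for some positive definite $G$ and $c_2\ge1$; and (iii) $p\le c_3m$ with $c_3<\min(1,c_1-1)$. Then, for every $\psi\in\mathbb P$,
\[
\err(\psi)\asymp\min(1,d/m),
\]
and $m^{1/2}\bar a(\psi)$ is bounded by a constant depending only on $c_1,c_2,c_3$.
\end{corollary}

Theorem~3 of Ekvall and Bottai (2025) has these assumptions with $G$ proportional to the identity and $c_3$ sufficiently small. Its bound on $\bar a$ contains the factor $1+\|(\psi_1,\dots,\psi_{r-1})\|/\psi_r$, which the corollary removes. For clusters with identical designs, a bound on $\bar a$ free of $\psi$ was given by Shedden and Ekvall (2026a, Proposition~3).

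Under the assumptions of the corollary, the coverage error has exact order $1/m$ when $d$ is fixed. When $d$ grows, it vanishes if and only if $r=o(m^2)$. There can thus be many more covariance parameters than clusters. The critical values from \eqref{eq:satt} reduce the error to $O\{m^{-1}+(d/m)^{3/2}\}$.

\subsection{Crossed random effects}

We begin with the crossed model of Ekvall and Bottai (2025).

\begin{corollary}\label{cor:complete}
Suppose $X=1_n$ and there are $\ell\ge2$ crossed random intercepts with $m_k\ge2$ levels, every combination of levels being observed once. Then, for every $\psi\in\mathbb P$,
\[
\delta(\psi)=\frac1{\ell+1}\Bigl(\frac1\nu+\sum_{k=1}^\ell\frac1{m_k-1}\Bigr),\qquad
\err(\psi)\asymp\frac1\ell\sum_{k=1}^\ell\frac1{m_k}.
\]
\end{corollary}

The earlier coverage result has $\ell$ fixed and $\min_km_k\to\infty$. By Corollary~\ref{cor:complete}, what is needed is exactly that the harmonic mean of the $m_k$ diverge. The number of factors is unrestricted, and a vanishing fraction of them may have only two levels.

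The next result allows covariates and missing cells. The table may be sparse, and it need not be connected.

\begin{corollary}\label{cor:sparse}
Suppose $Y_{ij}=X_{ij}^\tsp\beta+U_{1i}+U_{2j}+E_{ij}$ is observed once in each of $n$ cells of an $m_1\times m_2$ table. Assume (i) $n\ge c_1(m_1+m_2+p)$; (ii) no level of factor $k$ is observed more than $c_2n/m_k$ times, $k\in\{1,2\}$; and (iii) $p\le c_3\min(m_1,m_2)$. Here the constants are positive and $c_1^{-1}+c_2c_3<1$. Then $\err(\psi)\asymp m_1^{-1}+m_2^{-1}$ for every $\psi\in\mathbb P$.
\end{corollary}

Finally, we let each row have correlated random slopes on covariates of the columns, and conversely, as in experiments that cross subjects with items.

\begin{corollary}\label{cor:slopes}
Suppose $Y_{ij}=X_{ij}^\tsp\beta+s_j^\tsp U_{1i}+t_i^\tsp U_{2j}+E_{ij}$ is observed once in every cell of an $m_1\times m_2$ table, with random effects as in \eqref{eq:terms}. Assume the $s_j$ span $\R{d_1}$, the $t_i$ span $\R{d_2}$, and $d_1d_2+p\le\min(m_1,m_2)/2$. Then, for every $\psi\in\mathbb P$,
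\[
\err(\psi)\asymp\min\Bigl(1,\ \frac{d_1^3/m_1+d_2^3/m_2}{d_1^2+d_2^2}\Bigr).
\]
\end{corollary}

\section{Final remarks}

The variance ratio $\gamma(\psi)$ can be computed from the design at any hypothesized $\psi$, and by Theorem~\ref{thm:main} it determines the order of the coverage error. We have not evaluated the absolute constants in that theorem, and the proof would give poor values. Corollary~\ref{cor:asy}(iii) supplies the leading constant when $r$ is large. Outside that regime our lower bounds concern the least favorable level, and the error at a particular level may be smaller.

Normality is used throughout, and the regions are for the whole vector $\psi$. We do not obtain rates for statistics in which covariance parameters are estimated. Theorem~\ref{thm:design} also excludes nested factors, because the coarser factor has $e_k=0$, although Theorem~\ref{thm:main} applies to such models whenever the information is nonsingular.

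\appendix
\section*{Supplementary material}

Sections A--D prove Lemma~\ref{lem:var}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:asy}. Section~E proves the remaining results.

We derive a differential equation for the characteristic function of $T$, an approach due to Tikhomirov (1980). It comes from repeated Gaussian integration by parts, as in the cumulant expansions in Nourdin and Peccati (2012). Third cumulants have only a second-order effect because balls are symmetric. That observation goes back to Esseen (1945), and Gaunt et al.\ (2017) used it with Stein's method. To pass to total variation we cut off the event where the gradient of $T$ is small, as in Nourdin and Poly (2013). The main work is to make every estimate independent of $r$.

\section{Moment bounds}

Fix $\psi$. The letter $C$ denotes absolute constants, which may change from line to line. For a random scalar, vector, or array $G$, put $|G|_s=(\E\|G\|_F^s)^{1/s}$. Gradients are with respect to $R$. For a vector field $u$ let $\nabla^*u=R^\tsp u-\operatorname{div}u$. Then $\E(g\nabla^*u)=\E(u^\tsp\nabla g)$ when $g$ and $u$ are smooth and, with their first derivatives, grow at most polynomially.

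We use the following standard inequalities for polynomials $G$ and polynomial vector fields $u$ in a standard normal vector (Nourdin and Peccati, 2012, Chapter~2):
\begin{equation}\label{eq:gauss}
|G|_s\le C|G|_1,\qquad |G-\E G|_2\le|\nabla G|_2\le C|G|_2,\qquad|\nabla^*u|_2\le C|u|_2 .
\end{equation}
The first follows from hypercontractivity, applied to $\|G\|_F^2$, and the others from expansion in Hermite polynomials. The constants depend only on $s$ and the degree, both of which will be bounded by absolute constants. By H\"older's inequality, products of such polynomials satisfy $|G_1G_2|_2\le C|G_1|_2|G_2|_2$.

Define the nonrandom quantities
\begin{gather*}
\mu=\tr(M^2)=r\delta,\qquad\omega=(1+\mu)^{1/2},\qquad\lambda=\omega r^{-1/2}=(r^{-1}+\delta)^{1/2},\\
\Phi(K)=\sum_jB_jKB_j,\qquad\Xi=\sum_{j,k}B_jB_kB_jB_k,\qquad N=M^2+\Phi(M)+\Xi,\\
\tau_{jkl}=\tr(B_jB_kB_l),\qquad b_j=\tr(B_jM)=\sum_k\tau_{jkk},
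\end{gather*}
and the random ones
\[
H=\sum_jW_jB_j,\qquad\Delta_{jk}=Q(B_jB_k),\qquad y_j=\tr(B_jH^2).
\]
The arrays $\tau$ and $\Delta$ are symmetric in their indices. A direct calculation and the Cauchy--Schwarz inequality give, for complex numbers $c_{jk}$,
\begin{equation}\label{eq:basic}
\sum_{j,k}\|B_jB_k\|_F^2=\mu,\qquad\Bigl\|\sum_{j,k}c_{jk}B_jB_k\Bigr\|_F^2\le\mu\sum_{j,k}|c_{jk}|^2 .
\end{equation}
It follows that the symmetric matrices $M^2$, $\Phi(M)$, and $\Xi$ each have trace norm at most $\mu$. Bessel's inequality, and the bound $|Q(K)|_2^2\le2\|K\|_F^2$ for nonrandom $K$, give
\begin{equation}\label{eq:bessel}
\|b\|^2\le\mu,\qquad\sum_{j,k,l}\tau_{jkl}^2\le\mu,\qquad\|y\|\le\|H^2\|_F,\qquad|\Delta|_2^2\le2\mu .
\end{equation}

For symmetric $K$ we have $\|\Phi(K)\|_F^2=\sum_{j,k}\tr(B_kB_jKB_jB_kK)\le\mu\|K\|^2$. Apply this to $H_0=\sum_j\xi_jB_j$, with independent standard normal $\xi_j$, and use $\E\|H_0\|^4\le\E\tr(H_0^4)=\tr(N)\le3\mu$. Since $W$ also has mean zero and identity covariance matrix, we obtain the first of the bounds
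\begin{equation}\label{eq:Phi}
|\Phi(H)|_2^2=\sum_j\|\Phi(B_j)\|_F^2\le3^{1/2}\mu^{3/2},\qquad|HM|_2^2=\sum_j\|B_jM\|_F^2=\tr(M^3)\le\mu^{3/2}.
\end{equation}
The second follows from $\|M\|\le\mu^{1/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The mean is immediate. The fourth cumulant of $v^\tsp W$ is $12\tr\{(\sum_jv_jB_j)^4\}$. By polarization, the joint cumulant of $W_j,W_j,W_k,W_k$ is $8\tr(B_j^2B_k^2)+4\tr(B_jB_kB_jB_k)$. Summing gives $\var(T)=2r+8\mu+4\tr(\Xi)$, and $|\tr(\Xi)|\le\mu$. Next, $\mu\le\|M\|\tr(M)\le r^2\bar a^2$. Finally, any $A\in\mathcal L$ with $\|A\|_F=1$ belongs to an orthonormal basis, so $A^2\le M$ and $\bar a^4\le\|M\|^2\le\mu$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $P_0=2R^\tsp H^2MR+\sum_j\|(B_jH+HB_j)R\|^2$ and $L=\sum_{j,k,l}\tau_{jkl}\Delta_{jk}W_l$. Then
\begin{align}
|H^2|_2+|H^2R|_2+|W^\tsp\Delta W|_2&\le C\mu^{1/2}\omega,\label{eq:m1}\\
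|b^\tsp\Delta W|_2+|L|_2&\le C\mu,\label{eq:m2}\\
|P_0|_2+|R^\tsp NHR|_2&\le C\mu\omega.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
For a matrix $K$ given as a polynomial in $W$, define $\D K=2^{1/2}\sum_j(\partial K/\partial W_j)B_j$. Because $\nabla W_j=2^{1/2}B_jR$, the divergences of the rows of $K$ form the vector $(\D K)R$. Thus applying $\nabla^*$ to the rows of $K$ gives $KR-(\D K)R$. If $K$ is symmetric, then also $\nabla^*(KR)=Q(K)-R^\tsp(\D K)R$. By \eqref{eq:gauss},
\begin{equation}\label{eq:D1}
|KR|_2\le C|K|_2+|(\D K)R|_2,\qquad|Q(K)|_2\le C|KR|_2+|R^\tsp(\D K)R|_2 .
\end{equation}
If $K$ is linear in $W$, then $\D K$ is nonrandom, and so
\begin{equation}\label{eq:D2}
|KR|_2\le C(|K|_2+\|\D K\|_F),\qquad|Q(K)|_2\le C\{|K|_2+\|\D K\|_F+|\tr(\D K)|\}.
\end{equation}
In both displays the second inequality is for symmetric $K$.

\emph{Proof of \eqref{eq:m1}.} We have $\E H^2=M$ and $\sum_a(\partial H/\partial R_a)^2=2(M+\sum_{j,k}\Delta_{jk}B_jB_k)$. The Poincar\'e inequality in \eqref{eq:gauss}, followed by \eqref{eq:basic} and \eqref{eq:bessel}, gives
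\[
|H^2|_2^2\le\mu+8\,\E\tr\Bigl\{H^2\Bigl(M+\sum_{j,k}\Delta_{jk}B_jB_k\Bigr)\Bigr\}\le\mu+8|H^2|_2\,\mu^{1/2}\{1+(2\mu)^{1/2}\}.
\]
Hence $|H^2|_2\le C\mu^{1/2}\omega$. Next,
\[
\D(H^2)=2^{1/2}\{\Phi(H)+HM\},\qquad\D\D(H^2)=2\{\Xi+\Phi(M)\}.
\]
By \eqref{eq:Phi}, \eqref{eq:D1}, and \eqref{eq:D2}, $|H^2R|_2\le C(\mu^{1/2}\omega+\mu^{3/4}+\mu)\le C\mu^{1/2}\omega$.

Since $W^\tsp\Delta W=Q(H^2)$, by \eqref{eq:D1} it remains to bound
\[
R^\tsp\D(H^2)R=2^{1/2}\{Q(K)+2b^\tsp W\},\qquad K=\Phi(H)+(HM+MH)/2 .
\]
Here $|b^\tsp W|_2\le\mu^{1/2}$ and $|K|_2\le C\mu^{3/4}$. The matrix $\D K=2^{-1/2}\{2\Xi+\Phi(M)+M^2\}$ has trace norm at most $C\mu$. Now use \eqref{eq:D2}.

\emph{Proof of \eqref{eq:m2}.} Put $B=\sum_jb_jB_j$, so $\|B\|\le\mu^{1/2}$. Then $b^\tsp\Delta W=Q(K)$ with $K=(BH+HB)/2$, and
\[
|K|_2^2\le\sum_k\|BB_k\|_F^2\le\|b\|^2\mu\le\mu^2 .
\]
The matrix $\D K=2^{-1/2}\{BM+\Phi(B)\}$ has Frobenius norm at most $2^{1/2}\mu$ and trace $2^{1/2}\|b\|^2$. So \eqref{eq:D2} bounds the first term.

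Similarly, $L=Q(K)$ for the symmetric matrix $K=\sum_{j,k,l}\tau_{jkl}W_lB_jB_k$, and $|K|_2\le\mu$ by \eqref{eq:basic} and \eqref{eq:bessel}. Now $\D K=2^{1/2}\sum_{j,k}B_jB_k(\sum_l\tau_{jkl}B_l)$, where the inner sum is the orthogonal projection of $B_jB_k$ onto $\mathcal L$. The trace norm of $\D K$ is therefore at most $2^{1/2}\sum_{j,k}\|B_jB_k\|_F^2=2^{1/2}\mu$, and \eqref{eq:D2} applies again.

\emph{Proof of \eqref{eq:m3}.} First, $|R^\tsp H^2MR|_1\le|H^2R|_2|MR|_2\le C\mu\omega$. The matrices $K_j=B_jH+HB_j$ satisfy $\sum_j|K_j|_2^2\le4\mu$ and $\D K_j=2^{1/2}\{B_jM+\Phi(B_j)\}$. By \eqref{eq:Phi} and \eqref{eq:D2}, $\sum_j|K_jR|_2^2\le C(\mu+\mu^{3/2})$. Hence $|P_0|_2\le C|P_0|_1\le C\mu\omega$.

For a unit vector $x$, \eqref{eq:D2} with $K=x^\tsp H$ gives
\[
|x^\tsp HR|_2\le C\{(x^\tsp Mx)^{1/2}+\|Mx\|\}\le C\omega .
\]
Thus $|R^\tsp xx^\tsp HR|_2\le C\omega$. Sum this over a spectral decomposition of $N$, whose trace norm is at most $3\mu$.
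\end{proof}

\section{A differential equation}

Let $\bar T=(T-r)/(2r)^{1/2}$ and $f(s)=\E e^{is\bar T}$, and write $z=z(s)=is(2/r)^{1/2}$ for real $s$.

\begin{lemma}\label{lem:ode}
Suppose $\delta\le1$. For each $s$ there is a complex polynomial $G_s$ in $R$, of degree at most $10$ and with $|G_s|_2\le C\delta\lambda(|s|+s^2)$, such that for every real $\kappa$,
\begin{equation}\label{eq:ode}
(1-\kappa z)f'(s)+\kappa sf(s)=\mathcal E_\kappa(s):=-s\,\E\bigl[\{\gamma-1-(\kappa-1)T/r+G_s\}e^{is\bar T}\bigr].
\end{equation}
\end{lemma}

\begin{proof}
For nonrandom $K$, not necessarily symmetric, $Q(K)=\nabla^*(KR)$. Hence
\begin{equation}\label{eq:ibp}
\E\{Q(K)g(W)\}=2^{1/2}\sum_k\E\{R^\tsp B_kKR\ \partial_kg(W)\}.
\end{equation}
We omit the argument $W$. Taking $K=B_j$ gives
\begin{equation}\label{eq:ibp1}
\E(W_jg)-\E(\partial_jg)=\sum_k\E(\Delta_{jk}\partial_kg).
\end{equation}
Apply \eqref{eq:ibp} with $K=B_kB_j$, separate the mean of the resulting quadratic form, and apply \eqref{eq:ibp} once more with $K=B_lB_kB_j$. The right-hand side of \eqref{eq:ibp1} becomes
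\begin{equation}\label{eq:ibp3}
2^{1/2}\sum_{k,l}\tau_{jkl}\E(\partial_{kl}g)+2\sum_{k,l,m}\E(R^\tsp B_mB_lB_kB_jR\ \partial_{klm}g).
\end{equation}

Let $u(x)=\exp(z\|x\|^2/2)$, and write $\langle G\rangle=\E\{Gu(W)\}$. A mixed derivative of $u$ equals $u$ times a sum over all partial pairings of its indices. Each pair $\{j,k\}$ contributes the factor $z1(j=k)$, and each unpaired $j$ the factor $zx_j$. For the four indices in $R^\tsp B_mB_lB_kB_jR$, the three complete pairings sum to $z^2R^\tsp NR$, the six single pairings to $z^3P_0$, and the empty pairing to $z^4\|H^2R\|^2$.

Take $g=\partial_ju$ in \eqref{eq:ibp1} and \eqref{eq:ibp3}, sum over $j$, and divide by $z$; the case $z=0$ is trivial. The result is
\begin{equation}\label{eq:raw}
\begin{split}
\langle(1-z)T-r\rangle={}&2^{1/2}\{3z\langle b^\tsp W\rangle+z^2\langle\tr H^3\rangle\}\\
&+2\{z\langle R^\tsp NR\rangle+z^2\langle P_0\rangle+z^3\langle\|H^2R\|^2\rangle\}.
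\end{split}
\end{equation}

The polynomials in the first braces are odd in $W$, and we transform those terms once more. Use \eqref{eq:ibp1} with $g=b_ju$ and with $g=y_ju$, where $y_j=\sum_{k,l}\tau_{jkl}W_kW_l$, and sum over $j$. Since $\sum_jW_jy_j=\tr H^3$, we get
\[
(1-z)\langle b^\tsp W\rangle=z\langle b^\tsp\Delta W\rangle,\qquad
(1-z)\langle\tr H^3\rangle=2\langle b^\tsp W\rangle+2\langle L\rangle+z\langle y^\tsp\Delta W\rangle .
\]
Also, by \eqref{eq:ibp}, $\langle R^\tsp NR\rangle=\tr(N)\langle1\rangle+2^{1/2}z\langle R^\tsp NHR\rangle$, and $2\tr(N)=r(\gamma-1)$ by Lemma~\ref{lem:var}. Substitution in \eqref{eq:raw} yields
\begin{equation}\label{eq:clean}
\langle(1-z)T-r\rangle=zr\langle\gamma-1+G_s\rangle,\qquad G_s=(zP_1+z^2P_2)/r,
\end{equation}
where
\begin{align*}
P_1&=2^{3/2}R^\tsp NHR+2P_0+\frac{2^{1/2}}{1-z}\Bigl(\frac{3-z}{1-z}\,b^\tsp\Delta W+2L\Bigr),\\
P_2&=2\|H^2R\|^2+\frac{2^{1/2}}{1-z}\,y^\tsp\Delta W .
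\end{align*}
The coefficients are bounded because $z$ is imaginary. Lemma~\ref{lem:mom} gives $|P_1|_2\le C\mu\omega$. Using also \eqref{eq:bessel} and $\omega^2\le2r$,
\[
|P_2|_2\le C(|H^2R|_2^2+|H^2|_2|\Delta|_2|W|_2)\le C\mu\omega r^{1/2}.
\]
These imply the stated bound on $|G_s|_2$.

Finally, subtract $(\kappa-1)z\langle T\rangle$ from both sides of \eqref{eq:clean}. Equation \eqref{eq:ode} then follows from
\[
u(W)=e^{zr/2}e^{is\bar T},\qquad zr=is(2r)^{1/2},\qquad(1-\kappa z)T-r=(2r)^{1/2}\{(1-\kappa z)\bar T-i\kappa s\}.\qedhere
\]
\end{proof}

For $\kappa>0$, let $\bar T_\kappa$ be distributed as $(\kappa\chi^2_{r/\kappa}-r)/(2r)^{1/2}$. Its characteristic function is
\begin{equation}\label{eq:fk}
f_\kappa(s)=e^{-zr/2}(1-\kappa z)^{-r/(2\kappa)}=\exp\Bigl\{-\int_0^s\frac{\kappa x}{1-\kappa z(x)}\,dx\Bigr\},
\end{equation}
which solves \eqref{eq:ode} with zero on the right. Therefore, if $\delta\le1$,
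\begin{equation}\label{eq:duhamel}
f(s)-f_\kappa(s)=\int_0^s\frac{f_\kappa(s)}{f_\kappa(x)}\,\frac{\mathcal E_\kappa(x)}{1-\kappa z(x)}\,dx .
\end{equation}

\section{Smoothness of the distributions}

The first lemma treats bounded dimension, and its constants may depend on $r$.

\begin{lemma}\label{lem:fixed}
For each $r$ there are $\mu_r>0$ and $C_r<\infty$ such that, if $\mu\le\mu_r$, then $W$ has a density bounded by $C_r$ and $\dtv(T,\chi^2_r)\le C_r\mu$.
\end{lemma}

\begin{proof}
For $\zeta=t+iv$, with $t,v\in\R r$ and $\|t\|\le1$, put $B_\zeta=2^{1/2}\sum_j\zeta_jB_j$. Then $\|B_\zeta\|_F^2=2\|\zeta\|^2$. By \eqref{eq:basic}, both $\|B_\zeta^2\|_F$ and $\|B_\zeta\|^2=\|B_{\bar\zeta}B_\zeta\|$ are at most $2\mu^{1/2}\|\zeta\|^2$. Take $\mu_r\le4^{-4}$, so that $\|B_t\|\le1/2$ and
\[
\varphi(\zeta):=\E e^{\zeta^\tsp W}=\det(I-B_\zeta)^{-1/2}e^{-\tr(B_\zeta)/2}.
\]

If $\|\zeta\|\le\mu^{-1/4}/4$, then $\|B_\zeta\|\le1/2$ and
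\[
\log\varphi(\zeta)=\sum_{l\ge2}\frac{\tr(B_\zeta^l)}{2l}=\frac{\zeta^\tsp\zeta}2+\frac{\tr(B_\zeta^3)}6+O(\mu\|\zeta\|^4).
\]
The cubic term is odd in $\zeta$, with modulus at most $\mu^{1/2}\|\zeta\|^3/2\le\|\zeta\|^2/4$, and the remainder is bounded. In particular $\varphi(t)\le C$. In the same range,
\begin{equation}\label{eq:even}
\bigl|\{\varphi(\zeta)+\varphi(-\zeta)\}/2-e^{\zeta^\tsp\zeta/2}\bigr|\le C\mu(1+\|v\|)^6e^{-\|v\|^2/4}.
\end{equation}

For all $v$ we have $|\varphi(\zeta)|=\varphi(t)\det(I+\hat B^2)^{-1/4}$, where $\hat B=(I-B_t)^{-1/2}B_v(I-B_t)^{-1/2}$. The eigenvalues of $\hat B^2$ are at most $8\mu^{1/2}\|v\|^2$, and their sum is at least $8\|v\|^2/9$. Concavity of the logarithm, and then Bernoulli's inequality, give
\begin{equation}\label{eq:tail}
|\varphi(\zeta)|\le C(1+8\mu^{1/2}\|v\|^2)^{-1/(36\mu^{1/2})}\le C_r(1+\|v\|)^{-r-4}
\end{equation}
if $\mu_r$ is small enough. With $t=0$, this shows that $W$ has a continuous density $g\le C_r$.

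Use \eqref{eq:even} where $\|\zeta\|\le\mu^{-1/4}/4$ and \eqref{eq:tail} elsewhere. The integral over $v$ of the left-hand side of \eqref{eq:even} is then at most $C_r\mu$. By Fourier inversion,
\[
e^{t^\tsp x}\bigl|\{g(x)+g(-x)\}/2-\phi_r(x)\bigr|\le C_r\mu,
\]
where $\phi_r$ is the standard normal density on $\R r$. Choose $t=x/\|x\|$. The even part of $g$ is thus within $C_r\mu e^{-\|x\|}$ of $\phi_r$, and it determines the distribution of $\|W\|^2$.
\end{proof}

The second lemma treats large dimension. The number $288$ has not been optimized.

\begin{lemma}\label{lem:smooth}
Suppose $r\ge288$ and $\delta\le1$. For every polynomial $G$ in $R$ of degree at most $10$,
\begin{equation}\label{eq:decay}
|\E(Ge^{is\bar T})|\le C|G|_2(1+|s|)^{-9},\qquad|s|\le\delta^{-4}.
\end{equation}
Moreover, $\dtv(\bar T+t,\bar T)\le C(\delta^2+|t|\delta^{-2})$ for every real $t$.
\end{lemma}

\begin{proof}
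Let $\sigma=\|\nabla\bar T\|^2=4\|HR\|^2/r=4(T+W^\tsp\Delta W)/r$. We first show that
\begin{equation}\label{eq:small}
\pr(\sigma\le2\varepsilon)\le C\varepsilon^{72},\qquad\delta\le\varepsilon\le1 .
\end{equation}
Suppose $\varepsilon\ge r^{-2}$. Lemma~\ref{lem:var} and \eqref{eq:m1} give $|\sigma-4|_2\le C(r^{-1/2}+\delta^{1/2})\le C\varepsilon^{1/4}$. The event in \eqref{eq:small} implies $|\sigma-4|\ge2$. So \eqref{eq:small} follows from \eqref{eq:gauss} and Markov's inequality for the $288$th moment.

Suppose instead $\varepsilon<r^{-2}$, so that $\mu\le r\varepsilon\le\varepsilon^{1/2}$. We may assume $\varepsilon^{1/2}\le\mu_{288}$, since \eqref{eq:small} is otherwise trivial. By \eqref{eq:bessel} and the same moment bound, $\pr(\|\Delta\|_F>1/2)\le C\mu^{144}\le C\varepsilon^{72}$. If $\|\Delta\|_F\le1/2$ and $\sigma\le2\varepsilon$, then $T\le r\varepsilon\le\varepsilon^{1/2}$. In that case $(W_1,\dots,W_{288})$ lies in a ball of radius $\varepsilon^{1/4}$, which has volume $C\varepsilon^{72}$. By \eqref{eq:basic}, discarding some of the $B_j$ cannot increase $\mu$. So this subvector has a bounded density by Lemma~\ref{lem:fixed}, and \eqref{eq:small} follows.

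Call $h$ a cutoff if it is smooth, vanishes on $(-\infty,1]$, and is bounded together with each of its derivatives. Then $h_1(x)=h(x)/x$ and $h_1'$ are also cutoffs. For smooth $F$ with $F$ and $F'$ bounded, $\sigma F'(\bar T)=\nabla\bar T^\tsp\nabla\{F(\bar T)\}$. Integration by parts gives
\begin{equation}\label{eq:loc}
\begin{split}
\E\{Gh(\sigma/\varepsilon)F'(\bar T)\}={}&\varepsilon^{-1}\E\{\nabla^*(G\nabla\bar T)\,h_1(\sigma/\varepsilon)F(\bar T)\}\\
&-\varepsilon^{-2}\E\{G\,\nabla\sigma^\tsp\nabla\bar T\,h_1'(\sigma/\varepsilon)F(\bar T)\}.
\end{split}
\end{equation}
Since $|\bar T|_2^2=\gamma\le7$, \eqref{eq:gauss} shows that the polynomials $\nabla^*(G\nabla\bar T)$ and $G\nabla\sigma^\tsp\nabla\bar T$ have $|\cdot|_2$-norm at most $C|G|_2$. Their degrees exceed that of $G$ by at most $8$.

Fix a cutoff $h$ with values in $[0,1]$ that equals one on $[2,\infty)$. For $1\le|s|\le\delta^{-4}$ take $\varepsilon=|s|^{-1/4}$. Eighteen successive applications of \eqref{eq:loc}, with $F(x)=e^{isx}/(is)$, give
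\[
|\E\{Gh(\sigma/\varepsilon)e^{is\bar T}\}|\le C|G|_2(|s|\varepsilon^2)^{-18}=C|G|_2|s|^{-9}.
\]
By \eqref{eq:small} and the Cauchy--Schwarz inequality, removing the factor $h(\sigma/\varepsilon)$ changes the expectation by at most $C|G|_2\varepsilon^{36}=C|G|_2|s|^{-9}$. This proves \eqref{eq:decay}, which is trivial for $|s|<1$.

For the last claim, let $g$ be smooth and compactly supported with $|g|\le1$. Put $F(x)=\int_x^{x+t}g$, so that $|F|\le|t|$. Then \eqref{eq:small} and \eqref{eq:loc}, with $G=1$ and $\varepsilon=\delta$, give
\[
|\E\{g(\bar T+t)-g(\bar T)\}|=|\E F'(\bar T)|\le C(\delta^{72}+|t|\delta^{-2}).\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:asy}}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
We may assume $\delta\le1$, so that $1\le\gamma\le7$.

Suppose $r<288$. Lemma~\ref{lem:fixed} gives $\dtv(T,\chi^2_r)\le C\delta$, this being trivial when $\mu>\mu_r$. The densities of $\kappa\chi^2_{r/\kappa}$ have derivatives in $\kappa$ that are bounded in $L^1$ for $\kappa\in[1,7]$ and these finitely many $r$. Hence $\dtv(\chi^2_r,\gamma\chi^2_{r/\gamma})\le C(\gamma-1)\le C\delta$. Since $\lambda\ge288^{-1/2}$, \eqref{eq:satt} follows too.

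Suppose $r\ge288$. We treat both bounds at once by letting $(\kappa,\eta)$ be either $(1,\delta)$ or $(\gamma,\delta\lambda)$. The polynomial in braces in \eqref{eq:ode} is $\gamma-1+G_s$ in the first case and $(\gamma-1)(1-T/r)+G_s$ in the second. Since $|1-T/r|_2\le Cr^{-1/2}$, in both cases its $|\cdot|_2$-norm is at most $C\eta(1+s^2)$. By \eqref{eq:decay},
\[
|\mathcal E_\kappa(s)|\le C\eta(1+|s|)^{-6},\qquad|s|\le\delta^{-4}.
\]
For $|x|\le|s|$ put $v=(s^2-x^2)/(1+x^2)$. We have $|f_\kappa(s)|=(1+2\kappa^2s^2/r)^{-r/(4\kappa)}$, with $2\kappa^2\le r$ and $8\kappa\le r$. So Bernoulli's inequality gives, for every $\kappa\in[1,7]$,
\begin{equation}\label{eq:ratio}
\Bigl|\frac{f_\kappa(s)}{f_\kappa(x)}\Bigr|\le\Bigl(1+\frac{2\kappa^2v}r\Bigr)^{-r/(4\kappa)}\le\Bigl(1+\frac v4\Bigr)^{-2}\le16\,\frac{(1+x^2)^2}{(1+s^2)^2}.
\end{equation}
From \eqref{eq:duhamel}, and then \eqref{eq:ode}, we obtain for $|s|\le\delta^{-4}$
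\begin{equation}\label{eq:cf}
|f(s)-f_\kappa(s)|\le C\eta(1+|s|)^{-4},\qquad|f'(s)-f_\kappa'(s)|\le C\eta(1+|s|)^{-3}.
\end{equation}

Let $\xi$ be independent of $\bar T$ and $\bar T_\kappa$, with density proportional to $x^{-4}\sin^4(x/4)$. Then $\E|\xi|<\infty$, and the characteristic function $\hat k$ of $\xi$ vanishes outside $[-1,1]$. The difference $g$ of the densities of $\bar T+\delta^4\xi$ and $\bar T_\kappa+\delta^4\xi$ has Fourier transform $\hat g(s)=\{f(s)-f_\kappa(s)\}\hat k(\delta^4s)$. By the Cauchy--Schwarz inequality, Plancherel's identity, and \eqref{eq:cf},
\[
\Bigl(\int|g|\Bigr)^2\le\pi\int(1+x^2)g(x)^2\,dx=\frac12\int(|\hat g|^2+|\hat g'|^2)\le C\eta^2 .
\]

It remains to remove $\xi$. By Lemma~\ref{lem:smooth}, $\dtv(\bar T+\delta^4\xi,\bar T)\le C\delta^2$. The density of $\bar T_\kappa$ is unimodal, and it is bounded by $C$ in view of \eqref{eq:ratio} with $x=0$. So $\dtv(\bar T_\kappa+\delta^4\xi,\bar T_\kappa)\le C\delta^4$. Since $\delta^2\le\eta$, we conclude that $\dtv(\bar T,\bar T_\kappa)\le C\eta$.
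\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Here $r\ge1$ is arbitrary. For absolutely continuous $h$ with integrable derivative,
\begin{equation}\label{eq:bv}
|\E h(\bar T)-\E h(\bar T_1)|\le\err(\psi)\int|h'|.
\end{equation}

Suppose $\delta\le1$, and let $0\le x\le s\le1$. Lemma~\ref{lem:ode} and $|f(x)-1|\le Cx$ give $\mathcal E_1(x)=-(\gamma-1)x+O(\delta x^2)$. By \eqref{eq:fk}, the factor multiplying $\mathcal E_1(x)$ in \eqref{eq:duhamel} is $1+O(s)$. All implied constants are absolute, so
\[
f(s)-f_1(s)=-(\gamma-1)s^2/2+O(\delta s^3).
\]
Since $\gamma-1\ge2\delta$, there is an absolute $s_0>0$ such that the real part of $f(s)-f_1(s)$ is at most $-\delta s^2/2$ on $[0,s_0]$. Fix a smooth probability density $k_0$ supported in $[s_0/2,s_0]$. Applying \eqref{eq:bv} to the Schwartz function $h(x)=\int k_0(s)\cos(sx)\,ds$ gives $\delta s_0^2/8\le C\err(\psi)$.

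Suppose $\delta>1$, so that $\E\bar T^2=\gamma\ge3$. By \eqref{eq:gauss}, $\E\bar T^4\le C_0\gamma^2$ for an absolute $C_0$. Let $h(x)=\min(x^2,3C_0\gamma)$, which is at least $x^2-x^4/(3C_0\gamma)$. Then $\E h(\bar T)\ge2\gamma/3$, while $\E h(\bar T_1)\le1\le\gamma/3$. As $\int|h'|=6C_0\gamma$, \eqref{eq:bv} gives $\err(\psi)\ge1/(18C_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asy}]
Parts (i) and (ii) follow from Lemma~\ref{lem:var} and \eqref{eq:main}. For (iii), the bound in \eqref{eq:satt} is $o(\gamma-1)$, so we may replace $\bar T$ by $\bar T_\gamma$. By \eqref{eq:fk},
\[
\partial f_\kappa(s)/\partial\kappa=-f_\kappa(s)\int_0^sx\{1-\kappa z(x)\}^{-2}\,dx .
\]
Hence $\{f_\gamma(s)-f_1(s)\}/(\gamma-1)$ converges to $-s^2e^{-s^2/2}/2$, and by \eqref{eq:ratio} it is dominated by $8s^2(1+s^2)^{-2}$. Dominated convergence in the inversion formula for distribution functions gives, uniformly in $x$,
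\[
\{\pr(\bar T_\gamma\le x)-\pr(\bar T_1\le x)\}/(\gamma-1)\to-x\phi(x)/2 .
\]
Take $x=(c_{r,1-\alpha}-r)/(2r)^{1/2}$, which tends to $z_{1-\alpha}$.
\end{proof}

\section{Proofs of Theorem \ref{thm:design} and its corollaries}

\begin{lemma}\label{lem:kron}
Let $K\in\R{md\times md}$ be positive semi-definite, with eigenvalues $\theta_1\le\theta_2\le\cdots$. For symmetric $\Lambda\in\R{d\times d}$ and $\bar\Lambda=I_m\otimes\Lambda$,
\[
\tr(K\bar\Lambda K\bar\Lambda)\ge\|\Lambda\|_F^2\sum_{i=1}^m\theta_i^2 .
\]
\end{lemma}

\begin{proof}
Let $P$ be an orthogonal projection with null space of dimension $j$. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\Lambda$. Each of the mutually orthogonal spaces $\R m\otimes u_a$ meets the range of $P$ in dimension at least $m-j$. On that intersection, $P\bar\Lambda P$ acts as multiplication by the eigenvalue of $u_a$. Hence $\|P\bar\Lambda P\|_F^2\ge(m-j)_+\|\Lambda\|_F^2$.

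Now write $K=\int_0^\infty P_t\,dt$, where $P_t$ projects onto the eigenvectors of $K$ with eigenvalue greater than $t$. With $v=\max(s,t)$,
\[
\tr(P_s\bar\Lambda P_t\bar\Lambda)=\|P_s\bar\Lambda P_t\|_F^2\ge\|P_v\bar\Lambda P_v\|_F^2\ge\|\Lambda\|_F^2\sum_{i=1}^m1(\theta_i>v).
\]
Integrate over $s,t>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Put $\bar\Psi_k=G_k^{1/2}\Psi_kG_k^{1/2}$ and $\Sigma_k=\bar Z_k(I_{m_k}\otimes\bar\Psi_k)\bar Z_k^\tsp$, so that $\Sigma=\sum_k\Sigma_k+\psi_rI$. Define
\[
F_k=\Sigma^{-1/2}\bar Z_k\{I_{m_k}\otimes(\bar\Psi_k+\psi_rI_{d_k})^{1/2}\},\qquad F=[F_1,\dots,F_\ell].
\]
Since $F_kF_k^\tsp=\Sigma^{-1/2}(\Sigma_k+\psi_r\bar Z_k\bar Z_k^\tsp)\Sigma^{-1/2}$, we have $\|F_k\|\le1$ and $\|F\|^2\le\rho$. The span $\mathcal L_0$ of $A_1,\dots,A_{r-1}$ consists of the matrices
\begin{equation}\label{eq:A}
A=\sum_kF_k(I_{m_k}\otimes\Lambda_k)F_k^\tsp,\qquad\Lambda_k\in\R{d_k\times d_k}\text{ symmetric}.
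\end{equation}

\emph{Step 1: separating the terms.} Let $\mathcal C_k$ be the range of $\Pi_k$, and let $P_k$ be the orthogonal projection onto $\Sigma^{1/2}\mathcal C_k$. For $x\in\mathcal C_k$ and $l\ne k$ we have $\bar Z_l^\tsp x=0$, so $P_kF_l=0$. For the same reason, if $x_k\in\mathcal C_k$ for each $k$,
\[
\Bigl\|\sum_k\Sigma^{1/2}x_k\Bigr\|^2=\sum_kx_k^\tsp\Sigma_kx_k+\psi_r\Bigl\|\sum_kx_k\Bigr\|^2\le\rho\sum_k\|\Sigma^{1/2}x_k\|^2 .
\]
Here we used that the norm of a sum of orthogonal projections is the squared norm of the summation map on the direct sum of their ranges. The same fact now gives $\sum_kP_k\le\rho I$.

If $w_{ki}>0$, then $\mathcal C_k$ has a subspace of dimension $m_kd_k-i+1$ on which $\|\bar Z_k^\tsp x\|^2=\|Z_k^{\perp\tsp}x\|^2\ge w_{ki}\|x\|^2$. For $x$ in this subspace, since $w_{ki}\le1$,
\[
\|F_k^\tsp\Sigma^{1/2}x\|^2=x^\tsp\Sigma_kx+\psi_r\|\bar Z_k^\tsp x\|^2\ge w_{ki}\|\Sigma^{1/2}x\|^2 .
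\]
Thus the $i$th smallest eigenvalue of $F_k^\tsp P_kF_k$ is at least $w_{ki}$. Apply Lemma~\ref{lem:kron} to this matrix. For $A$ as in \eqref{eq:A}, we get
\begin{equation}\label{eq:sep}
\|P_kAP_k\|_F^2\ge e_km_k\|\Lambda_k\|_F^2,\qquad\rho\|A\|_F^2\ge\sum_k\|P_kA\|_F^2\ge\sum_ke_km_k\|\Lambda_k\|_F^2 .
\end{equation}
In particular, $\mathcal L_0$ has dimension $r-1$. Since $\|A\|\le\rho\max_k\|\Lambda_k\|$, the first inequality also gives $\|A\|\le a_0\|A\|_F$ on $\mathcal L_0$, where $a_0^2=\rho^2/\min_ke_km_k$. Note that $a_0^2q\ge1$.

\emph{Step 2: the error variance.} The identity matrix equals $\sum_j\psi_jA_j$, so it lies in $\mathcal L$. It does not lie in $\mathcal L_0$, whose elements all vanish on a subspace of dimension $\nu$. Hence $\mathcal L$ has dimension $r$, and $\mathcal I$ is nonsingular.

Let $J$ be the orthogonal projection of $I$ onto $\mathcal L_0$. Choose an orthonormal basis of $\mathcal L$ whose last element is $B_r=(I-J)/\|I-J\|_F$. Since $J$ has rank at most $q$, we have $\|J\|_F^2=\tr(J)\le q^{1/2}\|J\|_F$, and so $\|J\|\le a_0q^{1/2}$. Also $\|I-J\|_F^2\ge\nu$. Therefore
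\begin{equation}\label{eq:Br}
\|B_r^2\|_F^2\le\|B_r\|^2\le(1+a_0q^{1/2})^2/\nu\le4a_0^2q/\nu .
\end{equation}
The Cauchy--Schwarz inequality gives $\bar a^2\le a_0^2+\|B_r\|^2$, which proves \eqref{eq:abar}.

\emph{Step 3: the upper bound on $\delta$.} Let $D_1,\dots,D_{r-1}$ be the matrices
\[
\{\rho/(e_km_k)\}^{1/2}F_k(I_{m_k}\otimes\Lambda)F_k^\tsp,
\]
where $k$ runs through the terms and $\Lambda$ through an orthonormal basis of the symmetric $d_k\times d_k$ matrices. The squares of the elements of such a basis sum to $(d_k+1)I_{d_k}/2\le d_kI_{d_k}$. By \eqref{eq:sep}, the Gram matrix $\Gamma$ of the $D_i$ satisfies $\Gamma\ge I$. For every $x$, the matrix with entries $x^\tsp D_iD_jx$ is positive semi-definite. Consequently,
\[
M_0:=\sum_{j<r}B_j^2=\sum_{i,j}(\Gamma^{-1})_{ij}D_iD_j\le\sum_iD_i^2\le\sum_k\frac{\rho d_k}{e_km_k}F_kF_k^\tsp .
\]
Using $\|F\|^2\le\rho$ and $\|F_k\|_F^2\le m_kd_k$, we get $\|M_0\|_F^2\le\rho^3\sum_kd_k^3/(e_k^2m_k)$. The last quantity is also at least $a_0^2$. Now $r\delta\le2\|M_0\|_F^2+2\|B_r^2\|_F^2$ and \eqref{eq:Br} give the upper bound in \eqref{eq:design}.

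\emph{Step 4: the lower bound on $\delta$.} Fix $k$. Choose an orthonormal basis of $\mathcal L$ with $d_k(d_k+1)/2$ elements of the form $B=F_k(I_{m_k}\otimes\Lambda)F_k^\tsp$. Each of them has $1=\|B\|_F^2\le m_k\|\Lambda\|_F^2$, so $\tr(P_kB^2)\ge e_k$ by \eqref{eq:sep}. Thus $\tr(P_kM)\ge e_kd_k^2/2$. Since $P_k$ has rank at most $m_kd_k$,
\[
\rho r\delta\ge\sum_k\|P_kM\|_F^2\ge\sum_k\frac{\{\tr(P_kM)\}^2}{m_kd_k}\ge\sum_k\frac{e_k^2d_k^3}{4m_k}.\qedhere
\]
\end{proof}

In the remaining proofs we use that adjusting for $X$ subtracts a positive semi-definite matrix of rank at most $p$ from the matrix $Z_k^{\perp\tsp}Z_k^\perp$ computed without fixed effects.

\begin{proof}[Proof of Corollary~\ref{cor:clust}]
Take $G_1=G$. Without fixed effects, all $w_{1i}$ are at least $1/c_2$. With them, this holds for all but at most $p$ values of $i$. Hence $e_1\ge(1-c_3)/c_2^2$. Also $\rho=1$ and $\nu\ge n-md-p\ge(c_1-1-c_3)q$. Since $r\asymp d^2$, Theorem~\ref{thm:design} gives $\delta\asymp d/m$ and the bound on $\bar a$. Apply Theorem~\ref{thm:main}.
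\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
With $G_k=n/m_k$ we have $\bar Z_k\bar Z_k^\tsp=\Pi_k$. These are the projections onto the main-effect contrasts, which are mutually orthogonal and have ranks $m_k-1$. So $\mathcal L$ is spanned by them and by the projection $I-\sum_k\Pi_k$, of rank $\nu$. Dividing each projection by the square root of its rank gives an orthonormal basis. Hence $\tr(M^2)$ is the sum of the reciprocal ranks, which is the formula for $\delta$. Finally, $\nu=\prod_km_k-1-\sum_k(m_k-1)\ge(m_1-1)(m_2-1)\ge m_1-1$, so $\delta\asymp\ell^{-1}\sum_km_k^{-1}$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Take $G_k=c_2n/m_k$, and let $P$ project onto the columns of $Z^{(2)}$. Each cell is observed at most once, so each observed level of the second factor contributes exactly one to $\tr(Z^{(1)\tsp}PZ^{(1)})$. Thus $\tr\{Z^{(1)\tsp}(I-P)Z^{(1)}\}\ge n-m_2$. The matrix subtracted on account of $X$ has norm at most one, and hence trace at most $p$. Therefore
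\[
e_1^{1/2}\ge\frac1{m_1}\sum_iw_{1i}\ge\frac{n-m_2}{c_2n}-\frac p{m_1}\ge\frac{1-c_1^{-1}}{c_2}-c_3>0,
\]
and likewise for $e_2$. Moreover $\rho\le2$ and $\nu\ge n-q-p\ge(c_1-1)q$. Apply Theorems~\ref{thm:main} and~\ref{thm:design}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slopes}]
Take $G_1=\sum_js_js_j^\tsp$ and $G_2=\sum_it_it_i^\tsp$. Order the observations by rows. The projection onto the columns of $Z^{(2)}$ is then $P\otimes I_{m_2}$, where $P$ projects onto the columns of $[t_1,\dots,t_{m_1}]^\tsp$ and has rank $d_2$. Without fixed effects, $Z_1^{\perp\tsp}Z_1^\perp=(I_{m_1}-P)\otimes I_{d_1}$. With them, at most $d_1d_2+p$ of the $w_{1i}$ differ from one. So $e_1\ge1/2$, and by symmetry $e_2\ge1/2$. Also $\rho\le2$, $q\le m_1m_2$, and
\[
\nu\ge(m_1-d_2)(m_2-d_1)-p\ge(m_1-d_2-p)(m_2-d_1)\ge m_1m_2/4 .
\]
Since $r\asymp d_1^2+d_2^2$, Theorems~\ref{thm:main} and~\ref{thm:design} give the result.
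\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip4pt

Azmoodeh, E., Eichelsbacher, P., and Knichel, L. (2020). Optimal Gamma approximation on Wiener space. \emph{ALEA}, 17. arXiv:1902.02658.

Cordeiro, G. M. and Ferrari, S. L. P. (1991). A modified score test statistic having chi-squared distribution to order $n^{-1}$. \emph{Biometrika}, 78:573--582.

Ekvall, K. O. and Bottai, M. (2022). Confidence regions near singular information and boundary points with applications to mixed models. \emph{Annals of Statistics}, 50:1806--1832.

Ekvall, K. O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Mathematica}, 77:1--125.

Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \emph{Annals of Applied Probability}, 34. arXiv:2009.00339.

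Gaunt, R. E., Pickett, A., and Reinert, G. (2017). Chi-square approximation by Stein's method with application to Pearson's statistic. \emph{Annals of Applied Probability}, 27:720--756.

Harris, P. (1985). An asymptotic expansion for the null distribution of the efficient score statistic. \emph{Biometrika}, 72:653--659.

He, Y., Meng, B., Zeng, Z., and Xu, G. (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika}, 108:741--748.

Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. \emph{Annals of Statistics}, 30:1081--1102.

Nagao, H. (1973). On some test criteria for covariance matrix. \emph{Annals of Statistics}, 1:700--709.

Naumov, A., Samsonov, S., Spokoiny, V., and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

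Nourdin, I. and Peccati, G. (2015). The optimal fourth moment theorem. \emph{Proceedings of the American Mathematical Society}, 143:3123--3133.

Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. \emph{Stochastic Processes and their Applications}, 123:651--674.

Patterson, H. D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. \emph{Biometrika}, 58:545--554.

Satterthwaite, F. E. (1946). An approximate distribution of estimates of variance components. \emph{Biometrics Bulletin}, 2:110--114.

Seely, J. F. and El-Bassiouni, Y. (1983). Applying Wald's variance component test. \emph{Annals of Statistics}, 11:197--201.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{Journal of the American Statistical Association}, 82:605--610.

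Shedden, M. and Ekvall, K. O. (2026a). Score-based confidence intervals for variance-covariance parameters in linear mixed models. arXiv:2610.04181.

Shedden, M. and Ekvall, K. O. (2026b). Near-boundary asymptotics for profile score statistics. arXiv:2610.33912.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and its Applications}, 25:790--809.

Zhang, Y., Ekvall, K. O., and Molstad, A. J. (2025). Fast and reliable confidence intervals for a variance component. \emph{Biometrika}, 112.

\endgroup
\end{document}
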